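\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\E}{\mathbb E}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]

\title{Likelihood-Free Optimal Experimental Design over H\"older Classes:\\Minimax Rates and Sample Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many simulator runs are needed to estimate and to maximize the expected information gain (EIG) of an experiment whose likelihood cannot be evaluated. The observation density is supported on a $d_y$-dimensional cube and is bounded above and away from zero. It is $\alpha$-H\"older in the observation and $\beta$-H\"older in a $d_\xi$-dimensional design, with known regularity constants. The parameter space and the prior are arbitrary, and the simulator may be rerun at a fixed parameter. Put $\kappa=d_y/(4\alpha)$ and $q=d_\xi/\beta$. Estimating the EIG to accuracy $\varepsilon$ takes order $\varepsilon^{-2}+\varepsilon^{-1-\kappa}$ runs. Finding an $\varepsilon$-optimal design takes order $\varepsilon^{-2-q}+\varepsilon^{-1-\kappa-q/2}$ runs. If $\beta\ge2$ and the EIG is strongly concave with a stationary maximizer, it takes order $\varepsilon^{-\beta/(\beta-1)}+\varepsilon^{-(1+\kappa)\beta/(2\beta-1)}$ runs. These rates are minimax among all adaptive procedures, up to constants when the two exponents differ and up to logarithms when they coincide. None involves the dimension of the parameter. We also show that an unbiased EIG estimator with uniformly bounded variance and expected cost exists if $\kappa<1$ and does not exist if $\kappa>1$.
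\end{abstract}

\section{Introduction}

Bayesian optimal experimental design ranks experiments by how much they are expected to reveal about an unknown parameter \citep{lindley,huan}. Let $X$ be the parameter, with prior $\mu$, and let an experiment with design $\xi$ return an observation $Y$ with density $\pi(y\mid x,\xi)$. The expected information gain (EIG) is the mutual information
\begin{equation}\label{eq:eig}
I(\xi)=\E\left[\log\frac{\pi(Y\mid X,\xi)}{\bar\pi(Y\mid\xi)}\right],
\qquad \bar\pi(y\mid\xi)=\int\pi(y\mid x,\xi)\,\mu(dx).
\end{equation}
The goal is to maximize $I$ over $\xi$. In many applications $\pi$ is available only through a simulator, and simulator runs dominate the cost.

When the likelihood can be evaluated, \eqref{eq:eig} is a nested expectation \citep{rainforth}. Under moment conditions, multilevel Monte Carlo estimates it at cost $\varepsilon^{-2}$ and gives unbiased gradients \citep{goda20,goda22}. Likelihood-free methods mostly optimize a variational bound or a fitted density ratio \citep{foster19,foster20,kleinegesse}. \citet{ao} write the EIG as a difference of entropies in the observation space. They judge one entropy estimate per parameter draw to be too costly, and optimize a lower bound built from paired runs.

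The allocation of a likelihood-free budget was studied by \citet{li24} for parametric density models and by \citet{li26} for H\"older classes of triangular transport maps. Both divide $T$ independent pairs $(X,Y)$ between training and evaluation at one design. For $X\in[0,1]^{d_x}$ with an arbitrary law, \citet{li26} obtains mean squared error $O(T^{-1})$ when $\pi$ is bounded away from zero and jointly $\alpha$-H\"older in $(x,y)$ with $\alpha>(d_x+d_y)/2$. This condition is severe when the parameter is high-dimensional. The analysis also optimizes an upper bound for one estimator, so it leaves open what the best use of the simulator is and what it costs to find a good design.

\subsection{Contribution}

We answer both questions for densities on a cube that are bounded above and away from zero, $\alpha$-H\"older in $y$, and $\beta$-H\"older in $\xi\in[0,1]^{d_\xi}$. We keep the arbitrary prior of \citet{li26} and drop all regularity in $x$. In exchange, we use the fact that a simulator can be rerun at the same parameter. Write
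\[
\kappa=\frac{d_y}{4\alpha},\qquad q=\frac{d_\xi}{\beta}.
\]
The minimax number of runs for accuracy $\varepsilon$ is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Task & Runs & First term dominates if\\
\hline
Estimate $I$ at one design & $\varepsilon^{-2}+\varepsilon^{-1-\kappa}$ & $\kappa<1$\\
Maximize $I$ & $\varepsilon^{-2-q}+\varepsilon^{-1-\kappa-q/2}$ & $\kappa<1+q/2$\\
Maximize a strongly concave $I$ & $\varepsilon^{-\frac{\beta}{\beta-1}}+\varepsilon^{-\frac{(1+\kappa)\beta}{2\beta-1}}$ & $\kappa<\beta/(\beta-1)$\\
\hline
\end{tabular}
\end{center}
The last row assumes $\beta\ge2$ and a stationary maximizer, and its lower bound needs a sufficiently small concavity constant. Each row is sharp up to constants, except when $\kappa$ equals its threshold, where it is sharp up to logarithms. The lower bounds cover procedures that know the prior and choose both parameters and designs adaptively.

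The first term in each row has the classical exponent for a function that is observed directly with noise \citep{polyak,wang}. The second is the price of having no likelihood. Three conclusions follow.

\emph{The parameter dimension plays no role.} The $T^{-1}$ mean squared error is attainable for $\alpha>d_y/4$ on any parameter space. Without repeated runs, $d_x$ enters the lower bounds (Proposition~\ref{prop:replication}).

\emph{Optimization tolerates rougher densities than estimation does.} Both optimization thresholds exceed one. There is thus a range of $\kappa$ in which the EIG cannot be estimated at the Monte Carlo rate, yet can be maximized at the same rate as a directly observed function.

\emph{Designs should not be evaluated separately.} For $\kappa>1$, estimating the EIG to accuracy $\varepsilon$ on the usual grid of $\varepsilon^{-q}$ designs costs $\varepsilon^{-1-\kappa-q}$ runs. This is polynomially more than the optimum.

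Several ingredients are classical. For a single smooth density, the rate $\varepsilon^{-2}+\varepsilon^{-1-\kappa}$ for integral functionals comes from \citet{bickel}, \citet{birge}, \citet{kerk} and \citet{tchetgen}; see also \citet{mukherjee} and \citet{han}. Our frequency expansion builds on their treatment of quadratic and cubic functionals, and our lower bounds use the usual random-sign perturbations. Computing small corrections with few samples on coarse grids is the multilevel principle of \citet{heinrich} and \citet{giles}. Debiasing by a random index follows \citet{rhee}; \citet{chopin} apply it to Taylor series. Our search over designs adapts median elimination and sequential halving \citep{evendar,karnin}. An exponent of the form $1+\kappa+q/2$ also appears, for a different problem, in \citet{kennedy}. The new step is an expansion of the EIG to all orders in which the size, the replication cost and the smoothness in the design of each term are controlled together.

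Section~\ref{sec:setup} describes the model. Sections~\ref{sec:expansion} and~\ref{sec:allocation} give the expansion and the allocation rule, Section~\ref{sec:rates} states the minimax theorems, and Section~\ref{sec:conclusion} concludes. Proofs are in the appendices.

\section{Problem setup and preliminaries}\label{sec:setup}

Let $Q=[0,1]$, $Y\in Q^{d_y}$ and $\xi\in\Xi=Q^{d_\xi}$, with $d_y,d_\xi\ge1$. The parameter space $\mathcal X$ is any measurable space in which some two points are separated by a measurable set. With $\mathcal J(f)=\int f\log f$, the EIG is
\begin{equation}\label{eq:entropies}
I(\xi)=\int\mathcal J\bigl(\pi(\cdot\mid x,\xi)\bigr)\,\mu(dx)-\mathcal J\bigl(\bar\pi(\cdot\mid\xi)\bigr).
\end{equation}

\subsection{Regularity}

For $\alpha>0$ let $m_\alpha=\lceil\alpha\rceil-1$. Let $[g]_\alpha$ be the sum of the $(\alpha-m_\alpha)$-H\"older seminorms of the derivatives of $g$ of order $m_\alpha$, and put $\|g\|_{\mathcal H^\alpha}=\sum_{|\nu|\le m_\alpha}\|D^\nu g\|_\infty+[g]_\alpha$. Fix $\alpha,\beta>0$, $0<c<1<B$ and $L>1$.

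\begin{assumption}[Model class]\label{ass:model}
The probability measure $\mu$ is arbitrary. The density $\pi$ is jointly measurable, and for all $x,\xi,y$,
\[
c\le\pi(y\mid x,\xi)\le B,\qquad
\|\pi(\cdot\mid x,\xi)\|_{\mathcal H^\alpha(Q^{d_y})}\le L,\qquad
\|\pi(y\mid x,\cdot)\|_{\mathcal H^\beta(\Xi)}\le L.
\]
\end{assumption}

Let $\mathcal P$ be the set of such pairs $(\mu,\pi)$. Let $\mathcal F$ be the set of densities $f$ on $Q^{d_y}$ with $c\le f\le B$ and $\|f\|_{\mathcal H^\alpha}\le L$. Averaging over $x$ preserves the three bounds, so $\bar\pi$ satisfies them too. For $\beta\ge2$ and $\lambda>0$, let $\mathcal P_\lambda\subset\mathcal P$ consist of the models in which $I$ is $\lambda$-strongly concave on $\Xi$ and $\nabla I(\xi^\star)=0$ for some $\xi^\star\in\Xi$.

\subsection{Procedures and risks}

A \emph{run} at $(x,\xi)$ returns a fresh draw from $\pi(\cdot\mid x,\xi)$. A procedure with budget $T$ makes at most $T$ runs. It chooses each $(x,\xi)$ using earlier results, draws from the prior, and its own randomness. It may use the class constants. For a fixed design $\xi_0$, define
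\begin{align*}
\mathcal R_{\rm est}(T)&=\inf\sup_{\mathcal P}\bigl(\E[(\widehat I-I(\xi_0))^2]\bigr)^{1/2},\\
\mathcal R_{\rm opt}(T)&=\inf\sup_{\mathcal P}\E\bigl[\max_\Xi I-I(\widehat\xi)\bigr],
\end{align*}
where the infima are over procedures. Define $\mathcal R_{\rm conc}(T)$ as $\mathcal R_{\rm opt}(T)$ with $\mathcal P_\lambda$ in place of $\mathcal P$.

Our procedures run the simulator only at prior draws and never inspect the values drawn. Our lower bounds hold even if $\mu$ is known. The constants $C$, and those hidden in $\lesssim$ and $\asymp$, may depend on $\alpha,\beta,d_y,d_\xi,c,B,L,\lambda$. They do not depend on $\mathcal X$, $\mu$, $T$ or $\varepsilon$.

\section{A multiscale expansion of the information gain}\label{sec:expansion}

We write $I$ as a sum of terms that can each be estimated without bias from a fixed number of runs.

\subsection{The expansion}

Fix a small $\eta\in(0,1/2]$, to be specified in each application. Put $z_l=2^{l\alpha}$ and $\rho=1-c/(2B)$. Choose $\delta\in(0,c/(2B)]$ so small that
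\begin{equation}\label{eq:varsigma}
\varsigma:=\sqrt\rho+\sqrt\delta\sum_{l\ge1}z_l^{-\eta}<1.
\end{equation}
Set $p_0=\rho$ and $p_l=\delta$ for $l\ge1$.

For $l\ge0$, let $\Pi_l$ be the $L^2(Q^{d_y})$-orthogonal projection onto functions that are polynomials of degree at most $m_\alpha$ on each dyadic cube of side $2^{-l_0-l}$. Put $\Delta_0=\Pi_0$ and $\Delta_l=\Pi_l-\Pi_{l-1}$. Rescaling from the unit cube shows that the kernels satisfy
\begin{equation}\label{eq:kernel}
\sup_y\int|\Pi_l(y,y')|\,dy'\le C,\qquad
\sup_y\int\Delta_l(y,y')^2\,dy'\le C2^{(l_0+l)d_y}=C_0z_l^{4\kappa},
\end{equation}
where the first constant does not depend on $l_0$. By Taylor's theorem we can therefore fix $l_0$ so large that, for all $f\in\mathcal F$, $u=1-f/B$ and $l\ge0$,
\begin{equation}\label{eq:levels}
\|\Delta_lu\|_\infty\le p_l/z_l,\qquad\|u-\Pi_lu\|_\infty\le\delta/z_l.
\end{equation}

A \emph{word} of degree $r=r_w\ge2$ is a tuple $w=(l_1,\dots,l_{r-1})$ of nonnegative integers. Let $l_r=\max_{i<r}l_i$, and let $j_w$ be the number of $i<r$ with $l_i=l_r$. Define
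\[
R_w=\mathrm{Id}-\Pi_{l_r}+\frac{\Delta_{l_r}}{j_w+1},\qquad
M_w(f)=\frac{B}{r-1}\int\Bigl(\prod_{i<r}\Delta_{l_i}u\Bigr)R_wu,
\]
and
\[
\theta_w(\xi)=\int M_w\bigl(\pi(\cdot\mid x,\xi)\bigr)\,\mu(dx)-M_w\bigl(\bar\pi(\cdot\mid\xi)\bigr).
\]
The following numbers describe the scale of a word:
\[
z_w=z_{l_r},\qquad F_w=z_w^{-1}\prod_{i<r}z_{l_i}\ge1,\qquad
p_w=\prod_{i<r}p_{l_i},\qquad A_w=\frac{p_w}{z_w^2F_w}.
\]
Here $z_w^2$ accounts for the two finest factors in $M_w$, and $F_w$ for the remaining ones.

\begin{lemma}[Expansion]\label{lem:expansion}
Under Assumption~\ref{ass:model}, $I=\sum_w\theta_w$, $\|\theta_w\|_\infty\le2BA_w$, and $\sum_wA_w<\infty$.
\end{lemma}

\subsection{Estimating one term}

Suppose we have $rn$ independent draws $Y_{iv}$ from $f$, for $i\le r$ and $v\le n$. Put
\begin{gather}
\widehat g_i(y)=(\Delta_{l_i}1)(y)-\frac1{Bn}\sum_{v}\Delta_{l_i}(y,Y_{iv})\quad(i<r),\qquad
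\widehat H=R_w\prod_{i<r}\widehat g_i,\notag\\
\widehat M_w=\frac B{r-1}\Bigl[\int\widehat H-\frac1{Bn}\sum_v\widehat H(Y_{rv})\Bigr].\label{eq:Mhat}
\end{gather}
The first $r-1$ samples train $\widehat H$ and the last one evaluates it. For a large enough constant $C_1$, take
\[
n=n_w=\bigl\lceil C_1r\,(z_w^2F_w)^{1+\kappa}F_w^{-1/3}\bigr\rceil.
\]
Compute \eqref{eq:Mhat} twice at the design $\xi$. The first time, make all $rn_w$ runs at \emph{one} prior draw. The second time, make each run at a \emph{new} prior draw. Let $\widehat\theta_w(\xi)$ be the first result minus the second.

\begin{lemma}[Replicated estimator]\label{lem:estimator}
Under Assumption~\ref{ass:model}, $\widehat\theta_w(\xi)$ uses $2rn_w$ runs and satisfies
\[
\E\widehat\theta_w(\xi)=\theta_w(\xi),\qquad\E\widehat\theta_w(\xi)^2\le CA_w^2.
\]
\end{lemma}

The factor $F_w^{-1/3}$ in $n_w$ says that, among terms of a given size, the essentially quadratic ones are the most expensive. It is what lets us sum over all degrees without losing logarithms.

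\subsection{Smoothness in the design}

\begin{lemma}[Design regularity]\label{lem:smooth}
Under Assumption~\ref{ass:model}, for $|\nu|\le m_\beta$,
\[
\|D^\nu\theta_w\|_\infty\le Cr^{m_\beta+1}A_wz_w^{|\nu|/\beta},\qquad
[\theta_w]_\beta\le Cr^{m_\beta+1}A_wz_w.
\]
\end{lemma}

A quadratic term of size $\varepsilon$ has $z_w\approx\varepsilon^{-1/2}$, so its H\"older seminorm is of order $\sqrt\varepsilon$. It can be interpolated to accuracy $\varepsilon$ from about $\varepsilon^{-q/2}$ designs, whereas $I$ itself needs $\varepsilon^{-q}$. The terms that need the most replicates thus need the fewest designs.

\section{Optimal sample allocation}\label{sec:allocation}

One allocation rule serves all three tasks. It depends on exponents $b\in[1,2]$, $\tau\ge2$ and $\sigma\ge1$. In each task, the contribution of a word has size $p_w/E_w$, where $E_w=z_w^bF_w$. Reducing the error of that contribution to $1/t$ times its size costs about $t^\tau E_w^\sigma F_w^{-1/3}$ runs.

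Given $\varepsilon\in(0,1/2]$, let $E_0=1$ if $\sigma\le\tau$ and $E_0=1/\varepsilon$ if $\sigma>\tau$. Let $\varpi_w=\min\{E_w/E_0,E_0/E_w\}$ if $\sigma\ne\tau$, and $\varpi_w=1$ if $\sigma=\tau$. Assign to each word the tolerance and relative precision
\begin{equation}\label{eq:allocation}
\varepsilon_w=\varepsilon\,p_w^{1/2}\Bigl(\frac{\varpi_w}{F_w}\Bigr)^\eta,\qquad t_w=\frac{p_w}{E_w\varepsilon_w}.
\end{equation}
Only the words in $W=\{w:t_w>1\}$ are estimated. Put $\Lambda_w=r_w+\log F_w+|\log(E_w/E_0)|$.

\begin{lemma}[Allocation]\label{lem:allocation}
Let $\eta$ be small enough in terms of $\tau$ and $\sigma$. If $\sigma\ne\tau$, then $W$ is finite and, for each fixed $K\ge0$,
\begin{align}
\sum_wr_w^K\min\{\varepsilon_w,p_w/E_w\}&\lesssim\varepsilon,\label{eq:error}\\
\sum_{w\in W}\Lambda_w^K\,t_w^\tau E_w^\sigma F_w^{-1/3}&\lesssim\varepsilon^{-\max\{\tau,\sigma\}}.\label{eq:cost}
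\end{align}
If $\sigma=\tau$, the same holds with both right sides multiplied by a power of $\log(1/\varepsilon)$.
\end{lemma}

When $\sigma<\tau$, most of the budget goes to many parameter draws with few runs each. When $\sigma>\tau$, it goes to the terms of size about $\varepsilon$, which need many runs per draw.

\section{Minimax rates}\label{sec:rates}

All results in this section are under Assumption~\ref{ass:model}, with $T\ge2$. In each theorem we call the excluded value of $\kappa$ \emph{critical}. At the critical value the lower bound still holds, and the upper bound holds with an extra factor $(\log T)^C$.

\subsection{Estimation at one design}

\begin{theorem}[Estimation]\label{thm:est}
If $\kappa\ne1$, then
\[
\mathcal R_{\rm est}(T)\asymp T^{-1/2}+T^{-1/(1+\kappa)}.
\]
\end{theorem}

Away from $\kappa=1$, the EIG therefore costs no more than the entropy of a single density on $Q^{d_y}$, although \eqref{eq:entropies} involves one entropy for every parameter value.

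\begin{corollary}[Unbiased estimation]\label{cor:unbiased}
Consider procedures with a random number of runs. If $\alpha>d_y/4$, there is one that is unbiased for $I(\xi_0)$ and whose variance and expected number of runs are bounded uniformly over $\mathcal P$. If $\alpha<d_y/4$, there is none.
\end{corollary}

\subsection{Global optimization}

\begin{theorem}[Optimal design]\label{thm:opt}
If $\kappa\ne1+q/2$, then
\[
\mathcal R_{\rm opt}(T)\asymp T^{-1/(2+q)}+T^{-1/(1+\kappa+q/2)}.
\]
\end{theorem}

The procedure interpolates each $\theta_w$ on its own grid of designs. It then repeatedly discards the less promising half of the remaining design space. Halving avoids the logarithm that a union bound over all designs would cost.

\subsection{Strongly concave information gain}

\begin{theorem}[Concave design]\label{thm:conc}
Let $\beta\ge2$. There is $\lambda_0>0$, depending only on the constants of $\mathcal P$, such that for $0<\lambda\le\lambda_0$ and $\kappa\ne\beta/(\beta-1)$,
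\[
\mathcal R_{\rm conc}(T)\asymp T^{-(\beta-1)/\beta}+T^{-(2\beta-1)/(\beta(1+\kappa))}.
\]
The upper bound holds for every $\lambda>0$.
\end{theorem}

Here the procedure is projected gradient ascent, in which each $\theta_w$ is differentiated with its own finite-difference step.

As an example, take $\alpha=\beta=2$, $d_y=12$ and $d_\xi=4$. Estimation takes $\varepsilon^{-5/2}$ runs, which is worse than Monte Carlo. Global optimization takes $\varepsilon^{-4}$ runs and concave optimization takes $\varepsilon^{-2}$, the exponents for a directly observed function.

\subsection{The role of replication}

Call a procedure \emph{unreplicated} if, at each run, it chooses a design and then observes a new independent pair $(X,Y)$. This is the sampling model of \citet{li24} and \citet{li26}, extended to adaptively chosen designs.

\begin{proposition}[Jointly smooth models]\label{prop:replication}
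Let $\mathcal X=Q^{d_x}$, and restrict $\mathcal P$ and $\mathcal P_\lambda$ to models with $\|\pi(\cdot\mid\cdot,\xi)\|_{\mathcal H^\alpha(Q^{d_x+d_y})}\le L$ for all $\xi$. Constants, including $\lambda_0$, may now depend on $d_x$.
\begin{enumerate}
\item Theorems~\ref{thm:est}, \ref{thm:opt} and~\ref{thm:conc} remain valid.
\item For unreplicated procedures, their lower bounds hold with $\kappa$ replaced by $(d_x+d_y)/(4\alpha)$.
\end{enumerate}
\end{proposition}

Joint smoothness thus does not improve the lower bounds once replication is allowed. Without replication, every procedure is polynomially suboptimal as soon as $(d_x+d_y)/(4\alpha)$ exceeds the threshold for the task.

\section{Conclusion and future work}\label{sec:conclusion}

For H\"older observation densities bounded above and away from zero, we have found the minimax simulation cost of estimating and maximizing the EIG. The cost depends on the observation and the design only through $\kappa$, $q$ and $\beta$, and does not depend on the parameter space.

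We have not determined the logarithmic factors at the three critical values. Our procedures need the class constants, and we have counted simulator runs but not arithmetic. The constants in our bounds may be large, and we make no claim about performance at small budgets. Replication also requires that the quantity of interest can be held fixed, which may fail in goal-oriented design. Unknown smoothness and densities that vanish or have unbounded support are natural next cases.

\appendix
\section{Proofs for the expansion and the allocation}

We use two facts throughout. First, $R_w$ is self-adjoint and has norm at most one on $L^2$. Put $g_i=\Delta_{l_i}u$ and $a_i=p_{l_i}/z_{l_i}$ for $i<r$, and put $g_r=R_wu$ and $a_r=1/z_w$. Since $\delta\le1/2\le\rho$, \eqref{eq:levels} gives
\begin{equation}\label{eq:factors}
\|g_i\|_\infty\le a_i,\qquad a_i\ge\delta/z_{l_i},\qquad\prod_{i\le r}a_i=A_w.
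\end{equation}
Second, for any function $\chi\ge0$ and any fixed $K$,
\begin{equation}\label{eq:master}
\sum_wr_w^Kp_w^{1/2}F_w^{-\eta}\chi(z_w,F_w)\lesssim\sup_{F\ge1}\sum_{l\ge0}\chi(z_l,F).
\end{equation}
Indeed, a word of degree $r$ is determined by the first position of its largest level, that level, and the other $r-2$ levels. The latter determine $F_w$. Sum over the largest level first, using $p_l\le1$. By \eqref{eq:varsigma}, the remaining sum is at most $\sum_rr^{K+1}\varsigma^{r-2}<\infty$.

\subsection{Proof of Lemma~\ref{lem:expansion}}

For $f\in\mathcal F$ we have $f=B(1-u)$ with $0\le u\le1-c/B$. The series $(1-u)\log(1-u)=-u+\sum_{r\ge2}u^r/(r(r-1))$ and the identity $\int u=1-1/B$ give
\[
\mathcal J(f)=\log B-B+1+B\sum_{r\ge2}\frac{1}{r(r-1)}\int u^r.
\]
The series $u=\sum_l\Delta_lu$ converges absolutely and uniformly, so we may expand $\int u^r$ as a sum over $r$-tuples of levels. Divide each tuple's contribution equally among the positions that carry its largest level. By symmetry, $\int u^r$ is $r$ times the total assigned to the last position.

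Fix the first $r-1$ levels, forming a word $w$. The last position receives weight $1$ if its level exceeds their maximum, weight $1/(j_w+1)$ if it equals the maximum, and weight $0$ otherwise. Summing over the last level produces $R_wu$. Hence
\[
\mathcal J(f)=\log B-B+1+\sum_wM_w(f).
\]
By \eqref{eq:factors}, $|M_w(f)|\le BA_w$. By \eqref{eq:master}, $\sum_wA_w<\infty$. Substitution in \eqref{eq:entropies} proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:estimator}}

Fix $f\in\mathcal F$. Independence of the $r$ samples and self-adjointness of $R_w$ give $\E\widehat M_w=M_w(f)$.

For $i<r$, write $\widehat g_i=g_i+e_i$. For $i=r$, define the centered linear functional $e_r$ by
\[
\int R_wh-\frac1{Bn}\sum_v(R_wh)(Y_{rv})=\langle h,g_r\rangle+\langle h,e_r\rangle.
\]
The $e_i$ are independent and centered. We have $f\le B$, and $\Delta_l$ and $R_w$ are contractions. Together with \eqref{eq:kernel}, this gives, for fixed $h\in L^2$,
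\begin{equation}\label{eq:noise}
\E\langle h,e_i\rangle^2\le\frac{\|h\|_2^2}{n}\quad(i\le r),\qquad
\E e_i(y)^2\le\frac{C_0z_{l_i}^{4\kappa}}{n}\quad(i<r).
\end{equation}

Expand $\widehat M_w=\frac B{r-1}\sum_{S\subseteq\{1,\dots,r\}}Z_S$, where $Z_S$ uses $e_i$ for $i\in S$ and $g_i$ for $i\notin S$. The $Z_S$ are orthogonal, and $|Z_\emptyset|\le A_w$. For $S\ne\emptyset$, choose $i_0\in S$ of largest level, taking $i_0=r$ if $r\in S$. Then $Z_S=\langle h,e_{i_0}\rangle$, where $h$ is the product of the other factors and is independent of $e_{i_0}$. By \eqref{eq:noise} and \eqref{eq:factors}, with $C_1=\max\{C_0,1\}/\delta^2$,
\[
\E Z_S^2\le\frac1n\prod_{i\in S\setminus\{i_0\}}\frac{C_0z_{l_i}^{4\kappa}}n\prod_{i\notin S}a_i^2
\le A_w^2\Bigl(\frac{C_1}n\Bigr)^{|S|}\Gamma_S,
\qquad
\Gamma_S=z_{l_{i_0}}^{-4\kappa}\prod_{i\in S}z_{l_i}^{2+4\kappa}.
\]
Let $j=|S|$ and $D=\prod_{i\le r}z_{l_i}=z_w^2F_w$. If $j\le2$, then
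\[
\Gamma_S^{1/j}\le z_w^{2+2\kappa}=(D/F_w)^{1+\kappa}.
\]
If $j\ge3$, use $z_{l_{i_0}}\ge(\prod_{i\in S}z_{l_i})^{1/j}$ and $4(j-1)\le j^2$ to get
\[
\Gamma_S^{1/j}\le D^{2/j+4\kappa(j-1)/j^2}\le D^{2/3+\kappa}.
\]
Since $1\le F_w\le D$, both bounds are at most $D^{1+\kappa}F_w^{-1/3}$. For $n=n_w$ we conclude that
\[
\E\widehat M_w^2\le B^2A_w^2\sum_Sr^{-|S|}=B^2A_w^2(1+1/r)^r\le3B^2A_w^2.
\]
Apply this to $f=\pi(\cdot\mid X,\xi)$ conditionally on $X$, and to $f=\bar\pi(\cdot\mid\xi)$. \qed

\subsection{Proof of Lemma~\ref{lem:smooth}}

Let $f_\xi$ be either $\pi(\cdot\mid x,\xi)$ or $\bar\pi(\cdot\mid\xi)$. Fix $y$ and regard each $g_i(y)$ as a function of $\xi$. The first bound in \eqref{eq:kernel} gives $\|g_i\|_{\mathcal H^\beta(\Xi)}\le C$. Put $\ell=z_w^{-1/\beta}\le1$ and $\gamma=\beta-m_\beta$. By \eqref{eq:factors}, $\ell^\beta\le a_i/\delta$ for every $i$.

Take a cube of side $\ell$ in $\Xi$ that contains $\xi$. On it, the Taylor polynomial of $g_i$ at $\xi$ is bounded by $a_i+C\ell^\beta\le Ca_i$. Equivalence of norms on polynomials of bounded degree gives
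\[
\|D^\nu g_i\|_\infty\le Ca_i\ell^{-|\nu|}\qquad(|\nu|\le m_\beta).
\]
The $\gamma$-H\"older seminorm of $D^\nu g_i$ is at most $Ca_i\ell^{-|\nu|-\gamma}$. For $|\nu|=m_\beta$, this follows from $1\le a_i\ell^{-\beta}/\delta$. For smaller $|\nu|$, it follows from the bounds on $D^\nu g_i$ and its gradient, since $\min\{1,t\}\le t^\gamma$.

By the Leibniz rule, $D^\nu\prod_ig_i$ is a sum of $r^{|\nu|}$ products. An increment of one such product is a sum of $r$ terms, each containing the increment of one factor. In every term, at most $m_\beta+1$ factors are differentiated or incremented, and each other factor is bounded by $a_i$ with no constant. This gives the claimed bounds for $\prod_ig_i$. Integrating over $y$ and $x$ preserves them. \qed

\subsection{Proof of Lemma~\ref{lem:allocation}}

Let $s=\sigma-\tau$. Choose $\eta$ with $\eta(\tau+2+4|s|)\le1/3$ and, if $s\ne0$, with $\eta(\tau+2)\le|s|$. From \eqref{eq:allocation},
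\begin{equation}\label{eq:term}
t_w=\frac{p_w^{1/2}}{\varepsilon E_w}\Bigl(\frac{F_w}{\varpi_w}\Bigr)^\eta,\qquad
t_w^\tau E_w^\sigma F_w^{-1/3}\le\varepsilon^{-\tau}p_w^{1/2}E_w^sF_w^{\eta\tau-1/3}\varpi_w^{-\eta\tau}.
\end{equation}

Suppose $s\ne0$. For fixed $F_w$, the number $E_w$ runs through a geometric progression as the largest level varies. So \eqref{eq:master} gives
\begin{equation}\label{eq:peak}
\sum_wr_w^Kp_w^{1/2}(\varpi_w/F_w)^\eta\lesssim1,
\end{equation}
which proves \eqref{eq:error}.

For $w\in W$ we claim that $E_w^s\le E_0^s\varpi_w^{|s|}F_w^{4\eta|s|}$. If $s<0$, or if $s>0$ and $E_w\le E_0$, then $E_w^s=E_0^s\varpi_w^{|s|}$. In the remaining case $E_w>E_0=1/\varepsilon$, and $t_w>1$ implies $(E_w/E_0)^{1-\eta}<F_w^\eta$. Hence $E_w/E_0\le F_w^{2\eta}$, and the claim follows from $(E_w/E_0)^s=\varpi_w^s(E_w/E_0)^{2s}$.

Also $\Lambda_w^K\lesssim r_w^K(F_w/\varpi_w)^\eta$. By \eqref{eq:term} and the choice of $\eta$, each summand in \eqref{eq:cost} is at most a constant times
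\[
\varepsilon^{-\tau}E_0^s\,r_w^Kp_w^{1/2}(\varpi_w/F_w)^\eta.
\]
Since $\varepsilon^{-\tau}E_0^s=\varepsilon^{-\max\{\tau,\sigma\}}$, \eqref{eq:peak} proves \eqref{eq:cost}.

Now suppose $s=0$. Then $\min\{\varepsilon_w,p_w/E_w\}\le p_w^{1/2}F_w^{-\eta}\min\{\varepsilon,1/z_w\}$, so \eqref{eq:master} bounds the left side of \eqref{eq:error} by $C\varepsilon\log(1/\varepsilon)$. Every $w\in W$ has $z_w<1/\varepsilon$, and hence $\Lambda_w^K\lesssim r_w^KF_w^\eta\log^K(1/\varepsilon)$. By \eqref{eq:term} and \eqref{eq:master}, the left side of \eqref{eq:cost} is at most $C\varepsilon^{-\tau}\log^{K+1}(1/\varepsilon)$.

In both cases every summand in \eqref{eq:cost} is at least one, so $W$ is finite. \qed

\section{Proofs of the upper bounds}

For each $\varepsilon$ we construct a procedure with a deterministic bound on its number of runs. Choosing $\varepsilon$ in terms of $T$ then gives the theorems. Bounded $T$ is covered by $0\le I\le\log(B/c)$. We treat $\sigma\ne\tau$. The critical cases use the last sentence of Lemma~\ref{lem:allocation} in the same way. All copies of $\widehat\theta_w$ use fresh runs and fresh prior draws, and each costs at most
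\begin{equation}\label{eq:onecopy}
Cr_w^2(z_w^2F_w)^{1+\kappa}F_w^{-1/3}\quad\text{runs}.
\end{equation}

We use tensor-product interpolation of degree $m_\beta$ in each coordinate, at a fixed grid of $(m_\beta+1)^{d_\xi}$ nodes rescaled to a cube of side $h$. It reproduces Taylor polynomials of degree $m_\beta$. Its error on the cube is therefore at most $C[g]_\beta h^\beta$, and for $\beta>1$ its gradient error is at most $C[g]_\beta h^{\beta-1}$. Changing the node values by at most $e$ changes the interpolant by at most $Ce$ and its gradient by at most $Ce/h$.

\subsection{Upper bounds in Theorem~\ref{thm:est} and Corollary~\ref{cor:unbiased}}

Take $b=2$, $\tau=2$ and $\sigma=1+\kappa$, so that $p_w/E_w=A_w$. For $w\in W$, average $\lceil t_w^2\rceil$ copies of $\widehat\theta_w(\xi_0)$. Let $\widehat I$ be the sum of these averages. A word in $W$ contributes $L^2$ error at most $CA_w/t_w=C\varepsilon_w$. Any other word contributes at most $2BA_w$. By Minkowski's inequality and \eqref{eq:error}, the total error is $O(\varepsilon)$. By \eqref{eq:onecopy} and \eqref{eq:cost}, the cost is $O(\varepsilon^{-2}+\varepsilon^{-1-\kappa})$.

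For the corollary, let $\kappa<1$ and take $\eta=(1-\kappa)/2$. Put $c_w=2r_wn_w$. By \eqref{eq:master},
\[
Z_1:=\sum_wA_w\sqrt{c_w}\lesssim\sum_wr_wp_w(z_w^2F_w)^{-\eta}<\infty.
\]
Draw one word with probability $P_w=A_w/(Z_0\sqrt{c_w})$, where $Z_0\le Z_1$ normalizes, and output $\widehat\theta_w(\xi_0)/P_w$. The second moment is at most $CZ_0Z_1$, the mean is $\sum_w\theta_w(\xi_0)=I(\xi_0)$, and the expected number of runs is $Z_1/Z_0$. \qed

\subsection{Upper bound in Theorem~\ref{thm:opt}}

Take $b=2$, $\tau=2+q$ and $\sigma=1+\kappa+q/2$. All dyadic partitions below use half-open cubes, closed along the upper faces of $\Xi$, so they are nested.

\emph{Step 1: a surrogate.} For $w\in W$, partition $\Xi$ into dyadic \emph{cells} whose side $h_w$ is the largest power of two not exceeding $(z_wt_w)^{-1/\beta}$. There are $N_w\asymp(z_wt_w)^q$ cells. Let $\widetilde\theta_w$ be the cellwise interpolant of $\theta_w$. Lemma~\ref{lem:smooth} gives
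\[
\|\widetilde\theta_w-\theta_w\|_\infty\le Cr_w^{m_\beta+1}A_w/t_w=Cr_w^{m_\beta+1}\varepsilon_w.
\]
By \eqref{eq:error}, the function $\widetilde I=\sum_{w\in W}\widetilde\theta_w$ satisfies $\|\widetilde I-I\|_\infty\lesssim\varepsilon$.

Also partition $\Xi$ into $N_0\asymp(\varepsilon^{-1}E_0^{-1/2})^q$ congruent dyadic cubes, called \emph{regions}. Since $z_w=(E_w/F_w)^{1/2}$,
\[
\frac{z_wt_w}{\varepsilon^{-1}E_0^{-1/2}}=p_w^{1/2}\Bigl(\frac{E_0}{E_wF_w}\Bigr)^{1/2}\Bigl(\frac{F_w}{\varpi_w}\Bigr)^\eta.
\]
As $\delta^{r_w}\le p_w\le1$, it follows that
\begin{equation}\label{eq:ratio}
|\log(N_w/N_0)|\le C\Lambda_w.
\end{equation}

\emph{Step 2: the procedure.} There are rounds $s=1,\dots,1+\log_2N_0$. Initially all regions are active. In round $s$, for each $w\in W$, consider every cell of $w$ that meets an active region. At each node of such a cell, estimate $\theta_w$ by the median of $J_w$ averages, each of $\lceil s^4t_w^2\rceil$ copies of $\widehat\theta_w$. Here $J_w\ge3$ is odd and of order $\Lambda_w$, with a large enough constant. Interpolate and sum over $w$ to obtain $\widehat I_s$ on the active regions.

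If more than one region is active, keep the half with the largest values of $\sup_U\widehat I_s$. In the last round, return a point of the remaining region at which $\widehat I_s$ is within $\varepsilon$ of its supremum there.

\emph{Step 3: the error in one round.} Condition on the earlier rounds and fix an active region $U$. Each average for $w$ is unbiased and has standard deviation at most $v_w=C\varepsilon_ws^{-2}$. If a median errs by more than $xv_w$, then so do at least half of its averages. By Chebyshev's inequality, this has probability at most $(2/x)^{J_w}$.

By \eqref{eq:ratio}, the cells of $w$ that meet $U$ have at most $C\max\{1,N_w/N_0\}\le e^{J_w}$ nodes. The largest error among them thus exceeds $xv_w$ with probability at most $(2e/x)^{J_w}$, and so has expectation $O(v_w)$. Sum over $w$ and use \eqref{eq:error}. The error $e_U=\sup_U|\widehat I_s-\widetilde I|$ then satisfies
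\begin{equation}\label{eq:round}
\E[e_U\mid\text{earlier rounds}]\le C\varepsilon s^{-2}.
\end{equation}

\emph{Step 4: the regret.} Let $V_s$ be the supremum of $\widetilde I$ over the regions active in round $s$, and let $U^*$ be an active region with $\sup_{U^*}\widetilde I=V_s$. If $U^*$ is kept, then $V_{s+1}=V_s$. Otherwise every kept region $U$ satisfies $\sup_U\widetilde I\ge V_s-e_{U^*}-e_U$. Averaging over the kept half gives
\[
V_s-V_{s+1}\le e_{U^*}+\frac{2}{\#\{\text{active regions}\}}\sum_{U\text{ active}}e_U.
\]
By \eqref{eq:round}, $\E[V_s-V_{s+1}]\le3C\varepsilon s^{-2}$, and these losses sum to $O(\varepsilon)$. The final choice loses at most $2e_U+\varepsilon$. Together with Step 1, this bounds the expected regret by $O(\varepsilon)$.

\emph{Step 5: the cost.} In round $s$ there are $2^{1-s}N_0$ active regions. By \eqref{eq:ratio}, the number of cells of $w$ that meet them is at most
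\[
\min\bigl\{N_w,\;2^{1-s}\max\{N_0,N_w\}\bigr\}\le N_w\min\{1,2^{-s}e^{C\Lambda_w}\}.
\]
Moreover, $\sum_{s\ge1}s^4\min\{1,2^{-s}e^{C\Lambda_w}\}\lesssim\Lambda_w^5$. The word $w$ therefore needs $O(\Lambda_w^6N_wt_w^2)$ copies in total. Using \eqref{eq:onecopy}, $r_w\le\Lambda_w$ and $z_w\le E_w^{1/2}$, the number of runs is at most
\[
C\sum_{w\in W}\Lambda_w^8\,t_w^{2+q}E_w^{1+\kappa+q/2}F_w^{-1/3}\lesssim\varepsilon^{-2-q}+\varepsilon^{-1-\kappa-q/2},
\]
by \eqref{eq:cost}. \qed

\subsection{Upper bound in Theorem~\ref{thm:conc}}

\emph{Step 1: estimating the gradient.} Take $b=2-1/\beta$, $\tau=2\beta/(\beta-1)$ and $\sigma=2(1+\kappa)/b$. Then $p_w/E_w=A_wz_w^{1/\beta}$. By Lemma~\ref{lem:smooth}, $\|\nabla\theta_w\|_\infty\le Cr_w^{m_\beta+1}p_w/E_w$. These bounds are summable by \eqref{eq:master}, so $\nabla I=\sum_w\nabla\theta_w$.

Fix $\xi\in\Xi$. For $w\in W$, take a cube in $\Xi$ that contains $\xi$ and has side $h_w=z_w^{-1/\beta}t_w^{-1/(\beta-1)}\le1$. Average $\lceil t_w^\tau\rceil$ copies of $\widehat\theta_w$ at each of its nodes, and differentiate the interpolant at $\xi$. The bias and the standard deviation are at most, respectively,
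\[
Cr_w^{m_\beta+1}A_wz_wh_w^{\beta-1}=Cr_w^{m_\beta+1}\varepsilon_w,\qquad
CA_wt_w^{-\tau/2}/h_w=C\varepsilon_w.
\]
By \eqref{eq:error}, the sum over $W$ estimates $\nabla I(\xi)$ with $L^2$ error $O(\varepsilon)$. Since $b\le2$, we have $z_w^2F_w\le E_w^{2/b}$. So \eqref{eq:onecopy} and \eqref{eq:cost} bound the cost by $O(\varepsilon^{-\max\{\tau,\sigma\}})$.

\emph{Step 2: gradient ascent.} The function $t\log t$ is smooth on $[c,B]$ and $\beta\ge2$. Hence $\nabla I$ is $L_I$-Lipschitz for a class constant $L_I$, which we take to be at least $2\lambda$. On $\mathcal P_\lambda$, the map
\[
\xi\mapsto\operatorname{Proj}_\Xi\bigl(\xi+\lambda L_I^{-2}\nabla I(\xi)\bigr)
\]
fixes $\xi^\star$ and is a contraction with factor $\gamma_0=(1-\lambda^2/L_I^2)^{1/2}$. Fix $\gamma_1\in(\gamma_0,1)$. Iterate this map, replacing the gradient at step $s$ by the estimate of Step 1 with $\varepsilon=\gamma_1^s/2$. The errors $d_s=(\E\|\xi_s-\xi^\star\|^2)^{1/2}$ satisfy $d_{s+1}\le\gamma_0d_s+C\gamma_1^s$. Thus $d_s\lesssim\gamma_1^s$.

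The costs grow geometrically, so $T$ runs suffice to reach $d_s\lesssim T^{-1/\max\{\tau,\sigma\}}$. Since $\nabla I(\xi^\star)=0$, the expected regret is at most $L_Id_s^2/2\lesssim T^{-2/\tau}+T^{-2/\sigma}$. This is the stated bound. \qed

\section{Proofs of the lower bounds}

The risks are nonincreasing in $T$, so we may assume that $T$ is large.

\subsection{A family of models}

Choose a measurable $\zeta:\mathcal X\to[0,1]$ and points $x^0,x^1$ with $\zeta(x^0)=0$ and $\zeta(x^1)=1$. Let $\mu$ be uniform on $\{x^0,x^1\}$. The prior is the same in all models below, so knowing it does not help to distinguish them.

Fix a nonzero $\psi\in C_c^\infty((0,1)^{d_y})$ with $|\psi|\le1$ that is odd under $y_1\mapsto1-y_1$. Let $\psi_0$ be its copy rescaled to $[0,1/2]^{d_y}$. Divide $[1/2,1]^{d_y}$ into $k$ congruent cubes, carrying rescaled copies $\psi_1,\dots,\psi_k$. For $\omega\in\{\pm1\}^k$, put $\Psi_\omega=\sum_j\omega_j\psi_j$ and
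\begin{equation}\label{eq:family}
\pi(y\mid x,\xi)=1+\zeta(x)\bigl[a_0(\xi)\psi_0(y)+a_1(\xi)\Psi_\omega(y)\bigr].
\end{equation}
We have $\|\Psi_\omega\|_{\mathcal H^\alpha}\lesssim k^{\alpha/d_y}$. So there is a class constant $a_*\in(0,1/2)$ such that \eqref{eq:family} lies in $\mathcal P$ whenever
\[
\|a_0\|_{\mathcal H^\beta}\le a_*,\qquad\|a_1\|_{\mathcal H^\beta}\le a_*,\qquad\|a_1\|_\infty\le a_*k^{-\alpha/d_y}.
\]

Let $\Phi(v)=\frac12(1+v)\log(1+v)-(1+\frac v2)\log(1+\frac v2)$. Then $\Phi(0)=\Phi'(0)=0$ and $\Phi''(v)=1/(2(1+v)(2+v))$. The function $G(a)=2^{-d_y}\int\Phi(a\psi)$ is smooth and even on $[-1/2,1/2]$, with $G(0)=0$ and $G''\asymp1$. In particular $G(a)\asymp a^2$ and $G'(a)\asymp a$ for $a\ge0$. Because the bumps have disjoint supports,
\begin{equation}\label{eq:additive}
I(\xi)=G(a_0(\xi))+G(a_1(\xi))\qquad\text{for every }\omega.
\end{equation}

A \emph{base model} has $a_1=0$, $a_0\ge a_*/8$ and $\|a_0\|_{\mathcal H^\beta}\le a_*/2$. Let $\varphi:\Xi\to[0,1]$ vanish outside a set $U$, and let $0<a\le a_*$ satisfy $a\|\varphi\|_{\mathcal H^\beta}\le a_*/2$. We use two perturbations of a base model, both in $\mathcal P$.
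\begin{itemize}
\item \emph{Type 1.} Replace $a_0$ by $a_0+a\varphi$. Put $m_1(a)=c_1a^{-2}$.
\item \emph{Type 2.} Set $a_1=a\varphi$ and $k=\lfloor(a_*/a)^{1/\alpha}\rfloor^{d_y}\asymp a^{-4\kappa}$, and draw $\omega$ uniformly. Put $m_2(a)=c_1a^{-2-2\kappa}$.
\end{itemize}
For a given procedure, let $P$ be the law of its record under the base model. Let $P'$ be the law under the perturbation, averaged over $\omega$. Let $T_U$ be the number of runs with design in $U$.

\begin{lemma}[Indistinguishability]\label{lem:indist}
If $c_1$ is small enough, then for a perturbation of type $i$, every integer $m\le m_i(a)$ and every event $\mathcal A$,
\[
P'(\mathcal A)\le P(\mathcal A)+P(T_U>m)+1/8.
\]
\end{lemma}

\begin{proof}
Stop the procedure when it requests an $(m+1)$th run in $U$. The event $\mathcal A\cup\{T_U>m\}$ is determined by the stopped record. It suffices to show that the two laws of this record are within $1/8$ in total variation.

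For type 1, a run outside $U$ has the same conditional law in both models. A run in $U$ contributes at most $Ca^2$ to the Kullback--Leibler divergence, since the densities are at least $c$. The chain rule bounds the total by $Cma^2\le Cc_1$, and Pinsker's inequality applies.

For type 2, both models give mass $2^{-d_y}$ to the cube $[1/2,1]^{d_y}$, and they agree outside it. Conditionally on this cube, a run at $(x,\xi)$ has the same law as the following experiment. With probability $\zeta(x)\varphi(\xi)$, draw from the density proportional to $1+a\Psi_\omega$. Otherwise, draw uniformly. The stopped record can therefore be generated from $m$ independent draws from the former density, using randomness that does not depend on $\omega$. Replacing these draws by uniform ones generates the stopped record of the base model.

The $\chi^2$ divergence of the averaged law of the $m$ draws from the uniform law satisfies
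\[
1+\chi^2=\E_{\omega,\omega'}\Bigl(1+\frac{a^2\|\psi\|_2^2}{k}\sum_j\omega_j\omega'_j\Bigr)^m
\le\cosh^k\Bigl(\frac{ma^2}k\Bigr)\le\exp\Bigl(\frac{m^2a^4}{2k}\Bigr)\le e^{Cc_1^2}.
\]
Total variation is at most $\sqrt{\chi^2}$ and cannot increase under processing.
\end{proof}

By \eqref{eq:additive}, the perturbed EIG does not depend on $\omega$. Any lower bound on an error probability under $P'$ thus holds for some fixed $\omega$.

\subsection{Lower bounds in Theorem~\ref{thm:est} and Corollary~\ref{cor:unbiased}}

Take $a_0\equiv a_*/4$, $\varphi\equiv1$ and $U=\Xi$, and choose $a$ with $m_i(a)=T$. The two values of the EIG differ by order $a\asymp T^{-1/2}$ for type 1, and by order $a^2\asymp T^{-1/(1+\kappa)}$ for type 2. Apply Lemma~\ref{lem:indist} with $m=T$ to the event that $\widehat I$ is closer to the perturbed value. Under one of the models, the error is at least half the difference with probability at least $7/16$. This proves the lower bound in the theorem.

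Suppose now that an unbiased procedure has variance and expected number of runs at most $C$ on $\mathcal P$. Average $\lfloor T/(16C)\rfloor$ copies, aborting if $T$ runs do not suffice. By the Markov and Chebyshev inequalities, the error is $O(T^{-1/2})$ with probability at least $7/8$. For $\kappa>1$ and large $T$, this contradicts the type 2 bound. \qed

\subsection{Lower bound in Theorem~\ref{thm:opt}}

Take $a_0\equiv a_*/4$. Partition $\Xi$ into $N=\ell^{-d_\xi}$ cubes $U_1,\dots,U_N$ of side $\ell$. Let $\varphi_j$ be a rescaled copy of a fixed smooth bump with maximum one, supported inside $U_j$. Put $a=c_2\ell^\beta$ with $c_2$ small, and $m=\lfloor m_i(a)\rfloor$. Let $1/\ell$ be the smallest integer for which $N\ge8$ and $Nm\ge8T$. Then
\[
a\asymp T^{-1/(2+q)}\quad\text{for type 1},\qquad a\asymp T^{-1/(2+2\kappa+q)}\quad\text{for type 2}.
\]
Under the base model,
\[
\sum_j\bigl[P(\widehat\xi\in U_j)+P(T_{U_j}>m)\bigr]\le1+T/m\le N/4.
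\]
Hence some summand is at most $1/4$. Perturb by $\varphi_j$ for that $j$. Lemma~\ref{lem:indist} gives $P'(\widehat\xi\in U_j)\le3/8$.

By \eqref{eq:additive}, every design outside $U_j$ has regret of order $a$ for type 1 and of order $a^2$ for type 2. These are the two terms in the theorem. \qed

\subsection{Lower bound in Theorem~\ref{thm:conc}}

Let $\xi_c$ be the center of $\Xi$, and define $a_0>0$ by
\[
G(a_0(\xi))=G(a_*/4)-\lambda_0\|\xi-\xi_c\|^2.
\]
The inverse of $G$ is smooth near $G(a_*/4)$. For small enough $\lambda_0$, this therefore defines a base model. Its EIG $I_0$ has Hessian $-2\lambda_0\,\mathrm{Id}$ and maximizer $\xi_c$.

Fix $\varphi_0\in C_c^\infty((-1/2,1/2)^{d_\xi})$ with $0\le\varphi_0\le1$, $\varphi_0(0)>0$ and $\nabla\varphi_0(0)\ne0$. Let $\varphi(\xi)=\varphi_0((\xi-\xi_c)/\ell)$ and $a=c_2\ell^\beta$. Choose $\ell$ so that $m_i(a)=T$.

Let $I_1$ be the perturbed EIG. By \eqref{eq:additive}, the Hessian of $I_1-I_0$ has norm $O(a/\ell^2)=O(c_2)$ for either type, because $\beta\ge2$. Choose $c_2$ so that this norm is at most $\lambda_0$. Then $I_1$ is $\lambda_0$-strongly concave and $\nabla I_1$ is $3\lambda_0$-Lipschitz. Since $\nabla a_0(\xi_c)=0$,
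\[
\gamma:=\|\nabla I_1(\xi_c)\|\asymp
\begin{cases}
a/\ell\asymp T^{-(\beta-1)/(2\beta)}&\text{for type 1},\\
a^2/\ell\asymp T^{-(2\beta-1)/(2\beta(1+\kappa))}&\text{for type 2}.
\end{cases}
\]
By strong concavity, the maximizer $\xi_1$ of $I_1$ satisfies $\|\xi_1-\xi_c\|\le\gamma/\lambda_0$. For large $T$ it is therefore interior, so $\nabla I_1(\xi_1)=0$ and $\|\xi_1-\xi_c\|\ge\gamma/(3\lambda_0)$. Both models belong to $\mathcal P_\lambda$ for $\lambda\le\lambda_0$.

Apply Lemma~\ref{lem:indist} with $m=T$ to the event that $\widehat\xi$ is closer to $\xi_1$ than to $\xi_c$. Under one of the models, $\widehat\xi$ is at distance at least $\gamma/(6\lambda_0)$ from the maximizer with probability at least $7/16$. Strong concavity gives expected regret of order at least $\gamma^2$. \qed

\subsection{Proof of Proposition~\ref{prop:replication}}

For the first part, the upper bounds pass to subclasses. In \eqref{eq:family}, take $\zeta(x)$ to be the first coordinate of $x$. After reducing $a_*$, all the models above satisfy the joint H\"older bound, so the lower bounds are unchanged.

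For the second part, let $\mu$ be uniform on $Q^{d_x}$. Repeat the construction in dimension $d_x+d_y$, with a bump $\psi(x,y)$ that is odd under $x_1\mapsto1-x_1$ and, separately, under $y_1\mapsto1-y_1$. Set
\[
\pi(y\mid x,\xi)=1+a_0(\xi)\psi_0(x,y)+a_1(\xi)\Psi_\omega(x,y).
\]
Each bump integrates to zero in $y$, so $\pi$ is a conditional density. Each also integrates to zero in $x$, so $\bar\pi\equiv1$. Thus \eqref{eq:additive} holds with $\Phi(v)=(1+v)\log(1+v)-v$, and the resulting $G$ has the same properties as before.

An unreplicated run is one draw from the displayed function, regarded as a density on $Q^{d_x+d_y}$. Lemma~\ref{lem:indist} therefore holds with the same proof, taking $\zeta\equiv1$ and $k\asymp a^{-(d_x+d_y)/\alpha}$. The three lower-bound arguments then apply with $(d_x+d_y)/(4\alpha)$ in place of $\kappa$. \qed

\end{document}
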